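# On wide orthant dependence under many linear constraints and its consequences for nonparametric regression models

Claude

*Autonomous unpublished manuscript*

**Abstract** Independent log-concave random variables are negatively orthant dependent (NOD) given their sum, but a second linear constraint can destroy this property. We show that wide orthant dependence (WOD) survives up to order $\sqrt n$ constraints. Let $n$ independent standardized variables have densities bounded by a fixed two-sided exponential. Condition on the vanishing of linear statistics that include the sum and have maximal leverage $h$. If $nh^2$ is small, the variables winsorized at fixed quantiles are WOD with coefficient $\exp(Cnh^2)$. For Gaussian least squares residuals the bound holds whenever $h\le1/2$, and its exponent has the optimal order. We also prove that the edges of a uniform random regular graph of any density $p\in(0,1)$ are WOD with coefficient $\exp\{C/(p(1-p))\}$. Finally, we consider signal detection in additive regression with $d\le n^{1/9}$ covariates, on explicit balanced designs, with centered errors dominated by a standard normal variable. The minimal detectable squared norm is of order $n^{1/3}$ under NOD errors. It is asymptotic to $dn^{1/3}$ for every dominating coefficient between $1+n^{-1/10}$ and a fixed power of $n$.

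**Keywords** Widely orthant-dependent random variables · Linear constraints · Brascamp–Lieb inequality · Random regular graphs · Nonparametric regression model · Minimax testing

**Mathematics Subject Classification** 60E15 · 62G10 · 05C80

## 1 Introduction

Much of the limit theory of independent random variables has been carried over to dependent ones through bounds on orthant probabilities. The following notion is due to Wang et al. (2013).

**Definition 1.1** A vector $(X_1,\dots,X_n)$ is widely orthant dependent (WOD) with dominating coefficient $g\ge1$ if, for all real $x_1,\dots,x_n$,
$$P\Big(\bigcap_i\{X_i>x_i\}\Big)\le g\prod_iP(X_i>x_i),\qquad P\Big(\bigcap_i\{X_i\le x_i\}\Big)\le g\prod_iP(X_i\le x_i).$$

The case $g=1$ is negative orthant dependence (NOD). When $g$ stays bounded as $n$ grows, one speaks of extended negative dependence (END; Liu 2009).

Wang et al. (2014) proved moment inequalities and complete convergence theorems for WOD arrays and applied them to fixed design regression. See Chen et al. (2010) for the strong law under END, and Chen and Sung (2021) and Zhu et al. (2024) for later work on WOD. In such results a bounded coefficient affects only constants. This leaves two basic questions. Which natural models are END without being NOD? And can the passage from NOD to END change the rate of a statistical problem?

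The usual examples are built from copulas (Wang et al. 2013), and a related property holds for Latin hypercube samples (Gnewuch and Hebbinghaus 2021). Negative dependence, in contrast, has a general source. Independent log-concave variables are negatively associated, hence NOD, given their sum (Efron 1965; Block et al. 1982; Joag-Dev and Proschan 1983). With several constraints, positive correlations typically appear. Harris et al. (2022) obtained approximate negative correlation under several constraints for a specially designed rounding algorithm. We know of no dimension-free orthant bound for the conditional law itself.

The purpose of this paper is to answer both questions. Under the assumptions in the abstract, Theorem 2.1 extends the classical conditioning theorem from one constraint to $c\sqrt n$ constraints of comparable leverages, with END of the winsorized variables as its conclusion. Theorem 3.1 is a discrete counterpart, and shows that dense random regular graphs are END. Theorem 4.2 uses residuals as least favorable errors to exhibit an additive regression problem whose minimax testing rates under NOD and END differ by a power of $n$. To our knowledge, no such separation was known.

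Throughout, $V$ is an $r$-dimensional subspace of $\mathbb R^n$ containing $\mathbf 1=(1,\dots,1)$, and $\Pi$ is the orthogonal projection onto $V$. The leverages are $h_i=\Pi_{ii}$. Put
$$h=\max_ih_i,\qquad \Gamma=nh^2 .$$
Since $\sum h_i=r$, we have $h\le rh\le\Gamma$. For comparable leverages, $\Gamma$ is of order $r^2/n$. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change from line to line.

Section 2 treats continuous variables, Sect. 3 regular graphs, and Sect. 4 the regression model.

## 2 Orthant inequalities under linear constraints

Our main tool is the geometric Brascamp–Lieb inequality (Ball 1989).

**Lemma 2.1** *Let $v_i$ be unit vectors in a Euclidean space and let $c_i>0$ satisfy $\sum c_iv_iv_i^{\mathsf T}=I$. For measurable $F_i\ge0$,*
$$\int\prod_iF_i(\langle v_i,x\rangle)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R}F_i\Big)^{c_i}.$$
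*The same holds with the standard Gaussian measures on both sides.*

The Gaussian form follows on multiplying each $F_i$ by the normal density. Let $u_1,\dots,u_n\in\mathbb R^r$ be the rows of a matrix whose columns are an orthonormal basis of $V$. We use the lemma in two settings:

- on $\mathbb R^r$, with $c_i=h_i$ and $v_i=u_i/\sqrt{h_i}$;
- on $V^\perp$, with $c_i=1-h_i$ and $\langle v_i,x\rangle=x_i/\sqrt{1-h_i}$.

Let $\xi_1,\dots,\xi_n$ be independent, with mean zero, variance one and densities
$$p_i(x)\le Ke^{-|x|/K}.\tag{1}$$
Standardized log-concave densities satisfy (1) with an absolute $K$. Fix $0<\kappa<1/2$. Until the end of the proof of Theorem 2.1, constants depend only on $K$ and $\kappa$.

Let $\mathcal D$ be the class of densities proportional to $p_i(x)e^{-wx}I(x>t)$, where $|w|\le1/(2K)$, $t\ge-\infty$ and $P(\xi_i>t)\ge\kappa$. The normalizing constants are bounded below by Jensen's inequality. Hence every member of $\mathcal D$ is at most $Ce^{-|x|/(2K)}$, and has variance in $[c,C]$. For $\psi=(\psi_1,\dots,\psi_n)\in\mathcal D^n$, put
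$$J(\psi)=(2\pi)^{r/2}\int_{V^\perp}\prod_i\psi_i(x_i)\,dx .$$

The next lemma applies Lemma 2.1 to characteristic functions, as Ball (1989) did for sections of the cube.

**Lemma 2.2** *Let $h\le1/4$, and let $\psi_i\in\mathcal D$ have variance $s_i^2$ and characteristic function $\hat\psi_i$. Then*
$$J(\psi)=(2\pi)^{-r/2}\int_{\mathbb R^r}\prod_i\hat\psi_i(\langle u_i,\theta\rangle)\,d\theta\le e^{C\Gamma}\prod_is_i^{-h_i}.\tag{2}$$
*For $0<\delta\le1$, the region $|\theta|^2>\delta^2/h$ contributes at most $C^re^{-c\delta^2/h}$ in absolute value.*

*Proof* Let $\zeta,\zeta'$ be independent with density $\psi_i$. Since $|\hat\psi_i(t)|^2=E\cos t(\zeta-\zeta')$,
$$|\hat\psi_i(t)|\le e^{-s_i^2t^2/2+C_0t^4}.\tag{3}$$
Fix $t_0>0$ with $C_0t_0^2\le s_i^2/4$ throughout $\mathcal D$. The variable $\zeta-\zeta'$ has bounded density and bounded variance. So, uniformly in $|t|\ge t_0$, the distance from $t(\zeta-\zeta')$ to $2\pi\mathbb Z$ exceeds $c$ with probability at least $c$. Together with (3) and Plancherel's theorem, this gives
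$$|\hat\psi_i(t)|\le e^{-c\min(t^2,1)},\qquad\int|\hat\psi_i|^2\le C .$$
It follows that, for $0<a\le1/2$,
$$\int|\hat\psi_i(\sqrt a\,t)|^{1/a}\,dt\le\sqrt{2\pi}\,s_i^{-1}(1+Ca).\tag{4}$$
Indeed, for $\sqrt a|t|\le t_0$ the integrand is at most $e^{-s_i^2t^2/2}+C_0at^4e^{-s_i^2t^2/4}$. The rest of the integral is at most $Ca^{-1/2}(1-c)^{1/a-2}\le Ca$.

Lemma 2.1 on $\mathbb R^r$ and (4) with $a=h_i$ give absolute convergence and the inequality in (2). For the identity, note that
$$y\mapsto\int_{V^\perp}\prod_i\psi_i(x_i+\langle u_i,y\rangle)\,dx$$
is the density with characteristic function $\prod\hat\psi_i(\langle u_i,\theta\rangle)$. By Lemma 2.1 on $V^\perp$, the integral is a bounded multilinear form on $\prod L^{1/(1-h_i)}$. Translation is continuous in these spaces, so the density is continuous and Fourier inversion applies at $y=0$.

If $|\theta|^2=\delta^2/h$, then every $|\langle u_i,\theta\rangle|\le1$, and so $\sum\min(\langle u_i,\theta\rangle^2,1)=\delta^2/h$. This sum is nondecreasing along rays. Outside the sphere, therefore, $\prod|\hat\psi_i|\le e^{-c\delta^2/h}\prod|\hat\psi_i|^{1/2}$. The last product has integral at most $C^r$, by Lemma 2.1 and (4) with $a=2h_i$. □

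The conditional law of $\xi$ given $\Pi\xi=0$ is the law on $V^\perp$ with density proportional to $\prod p_i(x_i)$. Let $X$ have this law. Definition 1.1 involves the marginals of $X$, and errors in these are multiplied over as many as $n$ coordinates. The point of the next lemma is that their leading error is described by a single short vector in $V$.

**Lemma 2.3** *If $\Gamma$ is sufficiently small, then $J(p)=1+O(\Gamma)$. Moreover, there is $b\in V$ with $|b|^2\le C\Gamma$ such that, whenever $P(\xi_i>x)\ge\kappa$,*
$$\log\frac{P(X_i>x)}{P(\xi_i>x)}=-b_i\,E(\xi_i\mid\xi_i>x)+O(h).\tag{5}$$

*Proof* Let $\Theta$ be standard normal in $\mathbb R^r$ and put $t_i=\langle u_i,\Theta\rangle$, so that $\sum t_i^2=|\Theta|^2$. Fix $\delta\le1/2$ with $C_0\delta^2\le1/8$. Let
$$B=\{|\Theta|^2\le\delta^2/h\},\qquad W=I_B\prod_i\hat p_i(t_i)e^{t_i^2/2}.$$
On $B$ we have $|t_i|\le\delta$. Since $r\le\Gamma/h$, the remainder in Lemma 2.2 is $O(h)$ for small $\Gamma$. Hence $J(p)=EW+O(h)$, where $EW$ is real by the symmetry $\Theta\mapsto-\Theta$.

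By (3) and the Gaussian form of Lemma 2.1, with $Z$ standard normal,
$$E|W|^2\le\prod_i\Big(Ee^{2C_0h_iZ^4}I(h_iZ^2\le\delta^2)\Big)^{h_i}\le\prod_i(1+Ch_i)^{h_i}\le1+C\Gamma.\tag{6}$$
Put $Q=\sum t_i^3E\xi_i^3/6$ and $R=\sum t_i^4$. Then $ER\le3\Gamma$, $EQ=0$ and $|\nabla Q|^2\le CR$. The Gaussian Poincaré inequality gives $EQ^2\le C\Gamma$.

Let $G=B\cap\{R\le1\}$. Markov's inequality gives $P(G^c)\le rh/\delta^2+3\Gamma\le C\Gamma$. On $G$, Taylor's formula yields $W=\exp(-\mathrm iQ+O(R))$, so
$$|\operatorname{Re}W-1|+|W-1|^2\le C(Q^2+R),\qquad|W|^2\ge1-CR .$$
The second bound and (6) imply $E|W|^2I_{G^c}\le C\Gamma$. The first then gives
$$EW=1+O(\Gamma),\qquad E|W-1|^2\le C\Gamma .$$
This proves the assertion on $J(p)$.

Define $b_i=-E[\mathrm it_i(W-1)]/EW$. These numbers are real by symmetry, and $b\in V$ because $(t_1,\dots,t_n)\in V$. Bessel's inequality for the coordinates of $\Theta$ gives $|b|^2\le C\Gamma$. In particular, $b_i^2\le h|b|^2\le Ch$.

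Obtain $\psi$ from $p$ by replacing $p_i$ with the density of $\xi_i$ given $\xi_i>x$, and let $m$ be the mean of that density. For $|t|\le\delta$ we have $\hat\psi_i(t)/\hat p_i(t)=1+\mathrm imt+O(t^2)$. Since $E|W|t_i^2\le Ch$ by (6),
$$J(\psi)=(1-mb_i)EW+O(h).$$
The ratio in (5) equals $J(\psi)/J(p)$, and (5) follows on taking logarithms. □

**Theorem 2.1** *Let $\xi_i$ be independent, with mean zero, variance one and densities satisfying (1). Let $\mathbf 1\in V$, and let $X$ have the law of $\xi$ given $\Pi\xi=0$. Choose $l_i<l_i'$ with $P(\xi_i\le l_i)=P(\xi_i>l_i')=\kappa$. There are $c,C>0$, depending only on $K$ and $\kappa$, such that if $nh^2\le c$, the variables*
$$\max\{l_i,\min(X_i,l_i')\},\qquad1\le i\le n,$$
*are WOD with coefficient $\exp(Cnh^2)$.*

*Proof* By changing signs, it suffices to treat upper orthants. A nonempty upper orthant has the form $\{X_i>x_i,\ i\in S\}$ with $l_i\le x_i<l_i'$. Put $x_i=-\infty$ for $i\notin S$, and let
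$$a_i=P(\xi_i>x_i),\qquad m_i=E(\xi_i\mid\xi_i>x_i).$$
Off $S$ we have $m_i=0$. On $S$ the conditional density is at most $K/a_i$, so $m_i-x_i\ge a_i/(2K)$. As $E\xi_i=0$,
$$m_i=(1-a_i)\{m_i-E(\xi_i\mid\xi_i\le x_i)\}\ge\frac{a_i(1-a_i)}{2K}\ge\frac\kappa{4K}.$$

Let $w\in V$ satisfy $\max|w_i|\le1/(2K)$. Define
$$M_i=E(e^{-w_i\xi_i}\mid\xi_i>x_i),\qquad\psi_i(y)=\frac{p_i(y)e^{-w_iy}I(y>x_i)}{a_iM_i}.$$
Since $\sum w_iy_i=0$ on $V^\perp$,
$$P(X_i>x_i,\ i\in S)=\frac{J(\psi)}{J(p)}\prod_ia_iM_i .$$
The variances in $\mathcal D$ are bounded, so $\log M_i\le-w_im_i+Cw_i^2$. We have $-\log s_i\le C$ on $S$. Off $S$, the variance equals one at $w_i=0$ and has a bounded derivative in $w_i$, so $-\log s_i\le C|w_i|$. Lemmas 2.2 and 2.3 now give
$$\log\frac{P(X_i>x_i,\ i\in S)}{\prod_{i\in S}P(X_i>x_i)}\le-\sum_{i\in S}m_i(w_i-b_i)+C_1h|S|+C\Big(|w|^2+h\sum_i|w_i|+\Gamma\Big),$$
with constants independent of $w$.

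Take $w=b+(4KC_1/\kappa)h\mathbf 1$. Then $|w|^2\le C\Gamma$, so $w$ is admissible for small $\Gamma$. The first two terms have a nonpositive sum. The rest is at most $C\Gamma$, because $h\sum|w_i|\le\sqrt\Gamma\,|w|$. □

For Gaussian variables, $X$ is the vector of least squares residuals, and $nh^2$ need not be small. Write $[x]_T=\max\{-T,\min(x,T)\}$.

**Theorem 2.2** *Let $Z$ be standard normal in $\mathbb R^n$, let $\mathbf 1\in V$ and $h\le1/2$, and put $R_i=(Z-\Pi Z)_i/\sqrt{1-h_i}$.*

(i) *For every $T>0$, the variables $[R_i]_T$ are WOD with coefficient $\exp\{(T+2)^2nh^2\}$.*

(ii) *Let $m\ge4$ be even and let $10m$ divide $n$. There is such a space $V$, with all leverages equal to $1/m+1/n$, for which every dominating coefficient of $([R_i]_T)$ with $T\ge1$ is at least $\frac12\exp(nh^2/50)$.*

*Proof* (i) The function $\Lambda=-\log(1-\Phi)$ is increasing and convex. For $t\le0$, we have $\Lambda(t)/\Lambda'(t)\le\Phi(t)/\Phi'(t)\le2$. For $t>0$, we have $\Lambda(t)\le\Lambda(0)+t\Lambda'(t)$. Thus $\Lambda\le(T+2)\Lambda'$ on $(-\infty,T]$.

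Let $x_i\le T$ for $i\in S$ and $x_i=-\infty$ otherwise. Apply the Gaussian form of Lemma 2.1 on $V^\perp$, with $c_i=1-h_i$ and $F_i(y)=I(y>x_i)e^{-\tau y/\sqrt{c_i}}$. Since $\sum\sqrt{c_i}R_i=0$,
$$\begin{aligned}\log P(R_i>x_i,\ i\in S)&\le\frac{n\tau^2}2-\sum_{i\in S}c_i\Lambda\Big(x_i+\frac\tau{\sqrt{c_i}}\Big)\\&\le\frac{n\tau^2}2-\sum_{i\in S}\Lambda(x_i)+\sum_{i\in S}\{h_i\Lambda(x_i)-\tau\sqrt{c_i}\,\Lambda'(x_i)\}.\end{aligned}$$
The last sum is nonpositive for $\tau=\sqrt2(T+2)h$. Each $R_i$ is standard normal, so this is the required bound. Lower orthants follow by symmetry.

(ii) Divide the indices into blocks of size $m$. Let $V$ be spanned by $\mathbf 1$ and, for each block, the vector equal to $1$ on one half of it, $-1$ on the other half and $0$ elsewhere. Form $S$ from one index in each half of $j=n/(10m)$ blocks.

Let $\eta=\sum Z_i/(n\sqrt{1-h})$. It is independent of $(R_i)$ and has variance at most $2/n$. The variables $R_i+\eta$, $i\in S$, form $j$ independent Gaussian pairs with correlation $1/(m-1)$. Therefore
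$$P(R_i>-\eta,\ i\in S)=4^{-j}\Big(1+\frac2\pi\arcsin\frac1{m-1}\Big)^j\ge4^{-j}e^{j/(2m)}.$$
Let $g$ be a dominating coefficient and $\beta=\sqrt{2/\pi}$. Given $\eta\in(-1,1)$, the probability is at most $g\Phi(\eta)^{2j}\le g4^{-j}e^{2j\beta\eta}$, by log-concavity of $\Phi$. The last expression exceeds one for $\eta\ge1$. For $\eta\le-1$, the probability is at most $g4^{-j}$. Averaging over $\eta$ gives
$$e^{j/(2m)}\le2g\,e^{8j^2/(\pi n)}.$$
The result follows because $h\le1.1/m$. □

*Remark 2.1* By (ii), the order $\sqrt n$ for the number of constraints cannot be increased in general if the coefficient is to stay bounded. Winsorization cannot be omitted either, since a positively correlated Gaussian pair has no finite dominating coefficient. For non-Gaussian variables, we have not proved a bound when $nh^2$ is large. The combination of exponential tilting and Fourier inversion is classical; see Barvinok and Hartigan (2010) for its use with many constraints.

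## 3 Orthant inequalities for random regular graphs

Let $G_{N,\Delta}$ be uniform on the simple $\Delta$-regular graphs with $N$ labeled vertices, where $1\le\Delta\le N-2$ and $N\Delta$ is even. Put $p=\Delta/(N-1)$ and $v=p(1-p)$. This is the binomial graph $G(N,p)$ conditioned on $N$ linear statistics of $\binom N2$ independent indicators, so it lies at the critical order found in Sect. 2. It is not NOD, since disjoint edges have covariance $v/\binom{N-2}2>0$.

We use the enumeration theorem completed by Liebenau and Wormald (2024), following McKay and Wormald (1990, 1991). Uniformly in $\Delta$, the number of these graphs is asymptotic to
$$\sqrt2\,e^{1/4}\{p^p(1-p)^{1-p}\}^{\binom N2}\binom{N-1}\Delta^N .$$
By Stirling's formula, with an absolute constant $C$,
$$P(G(N,p)\text{ is }\Delta\text{-regular})\ge(2\pi vN)^{-N/2}e^{-C/v}.\tag{7}$$

**Theorem 3.1** *There is an absolute constant $C$ such that, for all such $N,\Delta$ and every set $H$ of pairs of vertices,*
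$$P(H\subset G_{N,\Delta})\le e^{C/v}p^{|H|},\qquad P(H\cap G_{N,\Delta}=\emptyset)\le e^{C/v}(1-p)^{|H|}.$$
*Thus the edge indicators are WOD with coefficient $e^{C/v}$. They are END when $p$ stays away from $0$ and $1$.*

*Proof* By complementation it suffices to prove the first inequality. Let $q(H)$ be the probability that $G(N,p)$ is $\Delta$-regular, given that it contains $H$. We must show that $q(H)/q(\emptyset)\le e^{C/v}$. If $vN$ is bounded by an absolute constant, this follows from (7) and $q(H)\le1$. So we may assume that $vN$ is large.

Let $k_a$ be the degree of the vertex $a$ in $H$. Put $U=\{a:k_a\le N/16\}$, $M=|U|$ and $b=N-M$. Let $\tau_a=\tau:=20/(vN)$ on $U$, and $\tau_a=1/64$ off $U$. For a pair $e=aa'$, set $w_e=\tau_a+\tau_{a'}\le1$.

The edge indicators $\xi_e$ of a regular graph satisfy $\sum w_e(\xi_e-p)=0$. Tilt each indicator outside $H$ by $e^{-w_e\xi_e}$, keep the edges of $H$, and let $\tilde q$ be the resulting probability of regularity. Then
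$$q(H)=\tilde q\,\exp\Big\{-(1-p)\sum_a\tau_ak_a\Big\}\prod_{e\notin H}Ee^{-w_e(\xi_e-p)}.$$
We have $Ee^{-w_e(\xi_e-p)}\le e^{vw_e^2}$, $\sum w_e^2\le2N\sum\tau_a^2$ and $1-p\ge v$. Hence
$$q(H)\le\tilde q\,\exp\Big\{\frac{800}v-\frac{bvN}{2048}-\frac{20}N\sum_{a\in U}k_a\Big\}.\tag{8}$$
If $b>N/2$, then (7), (8) and $\tilde q\le1$ finish the proof, because $2\pi vNe^{-vN/2048}\le1$.

Assume now that $M\ge N/2$. Condition on all pairs not contained in $U$. The remaining random indicators are independent, with variance at least $v_1=ve^{-2\tau}\ge v/e$. Each has a characteristic function of modulus at most $\exp\{-v_1(1-\cos t)\}$. Fourier inversion for the degrees in $U$ gives
$$\tilde q\le(2\pi)^{-M}\int_{[-\pi,\pi]^U}e^{-v_1\mathcal H(\theta)}\,d\theta,\qquad\mathcal H(\theta)=\sum_{aa'\subset U,\ aa'\notin H}\{1-\cos(\theta_a+\theta_{a'})\}.$$

Put $y_a=1-\cos\theta_a$ and $y=\sum_{a\in U}y_a$. Adding $\pi$ to every angle preserves $\mathcal H$ and replaces $y$ by $2M-y$. We may therefore restrict to $y\le M$ at the cost of a factor $2$. The sum over all pairs in $U$, including those in $H$, equals
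$$\frac12\Big\{M^2-\operatorname{Re}\Big(\sum_ae^{\mathrm i\theta_a}\Big)^2\Big\}-\sum_a\sin^2\theta_a\ge(M-2)y-\frac{y^2}2 .$$
Also $1-\cos(\theta_a+\theta_{a'})\le2y_a+2y_{a'}$. On the set $j\le y<j+1$, where $0\le j\le M$, we have $y^2/2\le\frac58(j+1)y-j^2/8$. On this set, therefore,
$$\mathcal H\ge\frac{j^2}8+\sum_{a\in U}\alpha_ay_a,\qquad\alpha_a=M-2-2k_a-\tfrac58(j+1)\ge\frac N{20}.$$

Laplace's method gives
$$\frac1{2\pi}\int_{-\pi}^\pi e^{-z(1-\cos t)}\,dt\le(2\pi z)^{-1/2}e^{C/z},\qquad z\ge1 .$$
Moreover,
$$\tfrac12\log(N/\alpha_a)\le\frac{10(N-\alpha_a)}N\le\frac{10(b+j+3+2k_a)}N,\qquad(v/v_1)^{M/2}\le e^{20/v}.$$
Integrating each angle separately, we obtain
$$\tilde q\le(2\pi vN)^{-M/2}\exp\Big\{\frac Cv+10b+\frac{20}N\sum_{a\in U}k_a\Big\}\sum_{j\ge0}e^{10j-v_1j^2/8}.$$
The series is at most $e^{C/v}$. When this is combined with (7) and (8), the degree sums cancel and
$$\frac{q(H)}{q(\emptyset)}\le e^{C/v}\Big\{(2\pi vN)^{1/2}e^{10-vN/2048}\Big\}^b\le e^{C/v}.\qquad\square$$

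**Corollary 3.1** *For every polynomial $\Psi$ in the edge indicators with nonnegative coefficients,*
$$E\Psi(G_{N,\Delta})\le e^{C/v}E\Psi(G(N,p)).$$
*In particular, this applies to all positive integer moments of all subgraph counts, including counts of spanning subgraphs.*

*Proof* Apply Theorem 3.1 to each monomial. □

*Remark 3.1* Earlier estimates of subgraph probabilities, such as those of McKay (2011) and Gao and Ohapkin (2023), are asymptotically exact but restrict $H$. The sandwich theorem (Behague et al. 2025) compares $G_{N,\Delta}$ with binomial graphs of density $(1\pm o(1))p$ outside an exceptional event. Theorem 3.1 covers every $H$ and keeps the exact density. The integral over the degrees follows the approach of McKay and Wormald (1990).

*Remark 3.2* The exponent $1/v$ cannot be reduced in general. For fixed $\Delta\ge3$ and even $N\to\infty$, the expected number of perfect matchings is asymptotic to $\sqrt2e^{1/4}\{(\Delta-1)^{\Delta-1}/\Delta^{\Delta-2}\}^{N/2}$ (Bollobás and McKay 1986). Dividing by $(N-1)!!\,p^{N/2}$ shows that every dominating coefficient satisfies $\log g\ge N/(4\Delta)-O(1)$.

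## 4 Signal detection in regression models with WOD errors

Consider the fixed design model
$$Y_i=f(x_i)+\varepsilon_i,\qquad1\le i\le n .$$
We identify $f$ with $(f(x_1),\dots,f(x_n))$ and assume $f\in V$. Let $\mathcal E(g)$ be the class of error laws that are WOD with coefficient $g$ and satisfy
$$E\varepsilon_i=0,\qquad P(|\varepsilon_i|>t)\le2\{1-\Phi(t)\}\quad(t\ge0).$$
The second condition is stochastic domination by a standard normal variable.

We test $f=0$ against $f\in V$, $|f|^2\ge\rho$. The risk of a test is the sum of its two maximal error probabilities, the error law being unknown in $\mathcal E(g)$. Let $\rho(g)$ be the infimum of those $\rho$ for which some test has risk at most $1/2$.

### 4.1 Detection thresholds

For independent Gaussian errors the threshold is of order $\sqrt r$ (Baraud 2002). Theorem 2.2 gives a much larger lower bound, even for coefficients tending to one.

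**Theorem 4.1** *Suppose that $\mathbf 1\in V$, $h\le1/2$, $r\to\infty$ and $\log g\ge16nh^2\log n$. Then $\rho(g)\ge(1-o(1))r$.*

*Proof* In the notation of Theorem 2.2, take
$$T=2\sqrt{\log n},\qquad f=\Pi Z,\qquad\varepsilon_i=\sqrt{1-h_i}\,[R_i]_T .$$
The law of $\varepsilon$ belongs to $\mathcal E(g)$, and $\varepsilon$ is independent of $f$. With probability at least $1-1/n$, we have $f+\varepsilon=Z$. But the law of $Z$ is admissible under the null hypothesis. Since $|f|^2$ is $\chi_r^2$, every test has risk at least $1-1/n-P(\chi_r^2<\rho)$. This tends to one for $\rho=(1-\eta)r$ and any fixed $\eta>0$. □

We now show that NOD errors can be substantially easier. Let $V$ consist of the additive functions $f(x)=\sum_{l=1}^df_l(x^{(l)})$ on $[0,1]^d$, with no restriction on the components. We impose the following design conditions.

$(A_1)$ $n=D^3$ for an integer $D$, and $1\le d\le D^{1/3}$.

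$(A_2)$ Each covariate takes $D$ values, each of them $D^2$ times. For any two covariates, each pair of values occurs $D$ times.

$(A_3)$ For $i\ne j$, the number $\omega_{ij}$ of coordinates in which $x_i$ and $x_j$ agree is at most $2$.

**Theorem 4.2** *Assume $(A_1)$–$(A_3)$ and let $n\to\infty$.*

(i) *Under NOD errors, with an absolute constant $C$,*
$$(1-o(1))\,n^{1/3}\le\rho(1)\le Cn^{1/3}.$$

(ii) *If $1+n^{-1/10}\le g\le n^\alpha$ for some fixed $\alpha>0$, then*
$$\rho(g)=(1+o(1))\,d\,n^{1/3}.$$
*In particular, this holds for END errors with any fixed coefficient $g>1$.*

We need one lemma. It uses the following fact (Wang et al. 2013; Wang et al. 2014, Corollary 2.1). If the numbers $a_i$ are all nonnegative or all nonpositive, then
$$E\exp\Big(\sum a_i\varepsilon_i\Big)\le g\prod Ee^{a_i\varepsilon_i}.\tag{9}$$

**Lemma 4.1** *Let $\varepsilon$ have a law in $\mathcal E(g)$ and put $\gamma=1+\log g$. Then $E\langle a,\varepsilon\rangle^4\le C\gamma^2|a|^4$ for all $a\in\mathbb R^n$. If $S_1,\dots,S_D$ partition the indices into sets of size $m$, and $L_k=m^{-1/2}\sum_{i\in S_k}\varepsilon_i$, then*
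$$E\Big(\sum_kL_k^2-\frac1m\sum_iE\varepsilon_i^2\Big)_+\le C\gamma^2D^{2/3}.$$

*Proof* From $e^x-1-x\le2(\cosh x-1)$ we get $Ee^{\lambda\varepsilon_i}\le2e^{\lambda^2/2}-1\le e^{\lambda^2}$. By (9), $P(|\langle a,\varepsilon\rangle|>t)\le2ge^{-t^2/4}$ for nonnegative unit vectors $a$. Integrating the minimum of this bound and one, and splitting a general $a$ by signs, proves the first assertion.

Let $\theta=\lambda^2=D^{-1/3}$, and let $L_k^*$ denote the sums formed from independent errors with the same marginals. Put
$$U_\pm=\prod_k(1-\theta+\theta e^{\pm\lambda L_k}),\qquad c_\pm=\theta\sum_k(Ee^{\pm\lambda L_k^*}-1).$$
Expanding the product and using (9) gives $EU_\pm\le ge^{c_\pm}$. By Jensen's inequality,
$$E(\log U_\pm-c_\pm)_+\le\log(1+g)\le\gamma .$$
Write $s=m^{-1}\sum E\varepsilon_i^2$. Since $2\cosh\lambda x-2-\lambda^2x^2\le2\lambda^4\cosh x$,
$$c_++c_-\le\theta^2(s+CD\theta).$$
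On the other hand,
$$\log U_+U_-=\sum_k\log\{1+2\theta(1-\theta)(\cosh\lambda L_k-1)\}\ge\sum_k\{\theta^2(1-\theta)L_k^2-\theta^4L_k^4\}.$$
Consequently,
$$\sum_kL_k^2-s\le\theta\sum_kL_k^2+\theta^2\sum_kL_k^4+CD\theta+\theta^{-2}\sum_\pm(\log U_\pm-c_\pm)_+ .$$
The right side is nonnegative and has expectation at most $C\gamma^2D^{2/3}$. □

*Proof of Theorem 4.2* Let $\Pi_l$ average over the level sets of the $l$th covariate, let $\Pi_0$ project onto the constants, and put $A=\sum_{l=1}^d\Pi_l$. By $(A_2)$,
$$A=\Pi+(d-1)\Pi_0,\qquad r=1+d(D-1),\qquad h=r/n\le d/D^2 .$$
Put $s=D^{-2}\sum E\varepsilon_i^2\le D$. Summing Lemma 4.1 over the covariates gives
$$E(\varepsilon^{\mathsf T}A\varepsilon-ds)_+\le C\gamma^2dD^{2/3}.\tag{10}$$

*Part* (i). The Gaussian vector $Z-\Pi_1Z$ has nonpositive correlations, so it is NOD (Joag-Dev and Proschan 1983). The argument of Theorem 4.1, with $f=\Pi_1Z$ and no winsorization, gives the lower bound.

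For the upper bound, put $A'=A-dD^{-2}I$ and $Q(y)=y^{\mathsf T}A'y=D^{-2}\sum_{i\ne j}\omega_{ij}y_iy_j$. Under NOD, every covariance $E\varepsilon_i\varepsilon_j$ with $i\ne j$ is nonpositive. Using $(A_3)$ and then $E(\sum\varepsilon_i)^2\ge0$, we obtain
$$EQ(\varepsilon)\ge2D^{-2}\sum_{i\ne j}E\varepsilon_i\varepsilon_j\ge-2D.\tag{11}$$
The variables $(\varepsilon_i^+)^2$ are nonpositively correlated, and so are the variables $(\varepsilon_i^-)^2$. Hence $E\big||\varepsilon|^2-D^2s\big|\le C\sqrt n$. By (10) and $(A_1)$, $EQ(\varepsilon)_+\le CD$. With (11), this gives
$$E|Q(\varepsilon)|\le CD .$$

Reject when $Q(Y)>\rho/4$. The probability of false rejection is at most $CD/\rho$. On $V$, the eigenvalues of $A'$ lie in $[1/2,d]$. Under the alternative, therefore, $F=Q(f)\ge\rho/2$ and $|A'f|^2\le dF$. Since
$$Q(Y)=F+2\langle A'f,\varepsilon\rangle+Q(\varepsilon),$$
the probability of acceptance is at most $C(\sqrt{d/F}+D/F)$. The risk is below $1/2$ when $\rho$ is a sufficiently large multiple of $D$.

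*Part* (ii). We have $nh^2\le d^2/D\le n^{-1/9}$. So Theorem 4.1 applies for large $n$ and gives the lower bound.

For the upper bound, fix $\eta>0$ and reject when $Y^{\mathsf T}AY>(1+\eta)dD$. By (10), the probability of false rejection is at most $C\gamma^2D^{-1/3}/\eta$. This tends to zero because $\gamma=O(\log n)$.

Suppose $|f|^2\ge(1+2\eta)dD$, and put $F=f^{\mathsf T}Af\ge|f|^2$. Then
$$Y^{\mathsf T}AY\ge F+2\langle Af,\varepsilon\rangle,\qquad\frac{E\langle Af,\varepsilon\rangle^2}{F^2}\le\frac{C\gamma d}F\le\frac{C\gamma}D\to0 .$$
Hence the power tends to one uniformly. □

*Remark 4.1* For $d=\lfloor n^{1/9}\rfloor$, the thresholds are of order $n^{2/9}$ for independent Gaussian errors, $n^{3/9}$ for NOD errors and $n^{4/9}$ for END errors. The reason for the last gap is (11). NOD errors can cancel the noise in only about $D$ of the $r$ directions of $V$. Residuals cancel it in all of them, and their positive correlations cost only a factor $1+o(1)$ in the orthant inequalities.

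*Remark 4.2* Marteau and Sapatinas (2016) showed that testing can be as hard as estimation when the noise is allowed to be generally dependent. Theorem 4.1 shows that an arbitrarily small relaxation of the NOD inequalities already has this effect when $nh^2\log n\to0$. For detection in additive models, or under a specified Gaussian correlation, see Gayraud and Ingster (2012) and Kotekal and Gao (2021).

### 4.2 Construction of the design points

The classical Reed–Solomon orthogonal array satisfies our assumptions. Let $D$ be prime and $1\le d\le D^{1/3}$. List the polynomials of degree at most two over $\mathbb F_D$ as $\pi_1,\dots,\pi_n$, so that $n=D^3$. Identifying $\mathbb F_D$ with $\{0,\dots,D-1\}$, put
$$x_i=D^{-1}(\pi_i(1),\dots,\pi_i(d)).$$
Prescribing one value leaves $D^2$ polynomials, and prescribing two leaves $D$. This is $(A_2)$. A nonzero polynomial of degree at most two has at most two roots, which is $(A_3)$.
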